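# Exact Validity Conditions for the Multivariate Matérn Covariance with Arbitrary Scale and Smoothness Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which parameters make the multivariate Matérn model a covariance function in $\mathbb R^d$. For $p>2$ components, the finite conditions in the literature constrain the scale and smoothness matrices and are, in general, only sufficient. We give finite conditions that are necessary and sufficient for every $p$, every $d$ and arbitrary real scale and smoothness parameters. Their hyperparameters are one scalar polynomial and one positive semidefinite matrix. When each cross smoothness exceeds the mean of the two direct ones, a polynomial of degree $O(p\log^5p)$ suffices on the whole validity region, boundary included. If the smoothness parameters are also rational, that region is exactly described by an explicit semidefinite program of size polynomial in $p$. An example shows that the admissible collocated correlations can exceed those allowed by the earlier conditions by a factor arbitrarily close to $\sqrt{p-1}$.

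## 1. Introduction

### 1.1 Motivation and Context

Geochemical and environmental surveys record many variables at once, and predicting them jointly requires a matrix-valued covariance function. In the multivariate Matérn model of Gneiting et al. (2010), each entry of this function has its own scale $\alpha_{ij}$, smoothness $\nu_{ij}$ and collocated covariance $\sigma_{ij}$. The model is *valid* if it is positive semidefinite.

By Cramér's (1940) theorem, validity means that the spectral density matrix is positive semidefinite at every frequency. This is a continuum of constraints. Checking it on a grid can refute validity but cannot establish it, so the model is usually fitted under finite sufficient conditions.

### 1.2 Validity of the Multivariate Matérn Model: State of the Art

Gneiting et al. (2010) solved the case $p=2$. For larger $p$, they and Du et al. (2012) treated a common scale parameter, and Apanasovich et al. (2012) allowed different scales. Emery, Porcu and White (2021, Theorem 2) proved validity under either of the following sets of conditions, where matrix operations are element-wise.

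* **(A)** $\boldsymbol\nu$ and $\boldsymbol\alpha^{-2}$ are Bernstein functions of the distances between the same $p$ points, and $\boldsymbol\sigma\,\boldsymbol\alpha^{-d}\,\Gamma(\boldsymbol\nu+d/2)/\Gamma(\boldsymbol\nu)$ is positive semidefinite.
* **(B)** For some $\boldsymbol\psi$ with positive entries, $\boldsymbol\psi$, $\boldsymbol\nu$ and $\boldsymbol\alpha^2\boldsymbol\psi-\boldsymbol\nu$ are conditionally negative semidefinite, and $\boldsymbol\sigma\,\boldsymbol\psi^{\boldsymbol\nu+d/2}\boldsymbol\alpha^{2\boldsymbol\nu}e^{-\boldsymbol\nu}/\Gamma(\boldsymbol\nu)$ is positive semidefinite.

Later work has extended the mixture constructions (Dörr and Schlather, 2022) or changed the form of the cross-covariances (Yarger et al., 2023). The recent 36-variate analysis of Cuevas-Pacheco et al. (2026) still works with the conditions of Apanasovich et al. (2012).

Two other lines of work are relevant. Inequalities between transcendental functions can be certified by polynomial approximation followed by a sum of squares decomposition (Chevillard et al., 2011). With a uniform error bound, this needs a positive margin, so it fails on the boundary of the validity region. Scheiderer (2018) obtained exact semidefinite descriptions of the scalar functions that are nonnegative on a real algebraic curve, without size bounds. For rational $\boldsymbol\nu$, the Matérn spectral densities parameterize such a curve, but its degree can be exponential in $p^2$.

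### 1.3 Our Contribution

We remove the structural assumptions in (A) and (B) and obtain equivalences (Table 1). The method is to interpolate the spectral matrix at the complex zeros of its determinant, so that the error vanishes wherever the margin does. The degree needed is then governed by a frequency at which the matrix is far from singular, however many other frequencies make it singular.

| Contribution | Assumptions | Condition on $\boldsymbol\sigma$ | Necessary? |
|---|---|---|---|
| Theorem 1 and Remark 1 | none | explicit finite certificate | yes |
| Theorem 2 | $\boldsymbol\nu$ rational | explicit semidefinite program | yes, at full rank |
| Emery et al. (2021), (A) | Bernstein structure | one matrix inequality | yes |
| Emery et al. (2021), (B) | existence of $\boldsymbol\psi$ | one matrix inequality | not in general |
| Apanasovich et al. (2012) | structured $\boldsymbol\alpha^2$ and $\boldsymbol\nu$ | one matrix inequality | not in general |
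| Gneiting et al. (2010) | $p=2$ | one scalar inequality | yes |

*Table 1. Present and earlier validity conditions.*

Section 2 sets the notation, Section 3 states the results, Section 4 compares them with earlier conditions, and Section 5 concludes. Lemmas and proofs are in Appendices A and B.

## 2. Background

Products, powers and functions of matrices are element-wise, except for determinants and the spectral norm $\|\cdot\|$. We write $\mathbf A\succeq0$ for positive semidefiniteness, $\mathbf I$ for the identity matrix, and set $0^0=1$.

### 2.1 The Model and its Reduced Spectral Matrix

Let $p\ge2$ and $d\geq 1$. Let $\boldsymbol\alpha,\boldsymbol\nu$ be symmetric $p\times p$ matrices with positive entries, and let $\boldsymbol\sigma$ be symmetric with positive diagonal. With $\mathcal K_\nu$ the modified Bessel function of the second kind, the model is

$$\mathbf K(\boldsymbol h)=\boldsymbol\sigma\,\frac{2^{1-\boldsymbol\nu}}{\Gamma(\boldsymbol\nu)}(\boldsymbol\alpha\|\boldsymbol h\|)^{\boldsymbol\nu}\,\mathcal K_{\boldsymbol\nu}(\boldsymbol\alpha\|\boldsymbol h\|),\qquad \boldsymbol h\in\mathbb R^d .$$

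Put $\boldsymbol\mu=\boldsymbol\nu+d/2$. The spectral density at frequency $\boldsymbol\omega$ is

$$\widetilde{\mathbf K}=\frac{\boldsymbol\sigma\,\boldsymbol\alpha^{2\boldsymbol\nu}\,\Gamma(\boldsymbol\mu)}{\pi^{d/2}\,\Gamma(\boldsymbol\nu)}\,(\boldsymbol\alpha^2+x)^{-\boldsymbol\mu},\qquad x=\|\boldsymbol\omega\|^2. \tag{1}$$

Let $\gamma_{ij}=\nu_{ij}-(\nu_{ii}+\nu_{jj})/2$ and $\gamma_*=\min_{i\ne j}\gamma_{ij}$. If $\gamma_{ij}<0$, a $2\times2$ minor of (1) at large $x$ forces $\sigma_{ij}=0$, and $\nu_{ij}$ can then be increased without changing the model. We therefore assume $\gamma_*\ge0$. Define

$$a=\max_{i,j}\alpha_{ij}^2,\qquad B=\frac{a}{\min_{i,j}\alpha_{ij}^2},\qquad \bar\mu=\max_{i,j}\mu_{ij},\qquad M=(7B^2)^{\bar\mu},$$

$$\mathbf b=1-\frac{\boldsymbol\alpha^2}{a},\qquad \mathbf c=\boldsymbol\sigma\,(1-\mathbf b)^{\boldsymbol\nu}\,\frac{\Gamma(\boldsymbol\mu)}{\Gamma(\boldsymbol\nu)},\qquad \rho_{ij}=\frac{c_{ij}}{\sqrt{c_{ii}c_{jj}}}.$$

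For fixed variances, $\rho_{ij}$ is a positive multiple of $\sigma_{ij}$. With $w=a/(a+x)$, one has $\widetilde{\mathbf K}=(\pi a)^{-d/2}\,\mathbf c\,w^{\boldsymbol\mu}(1-\mathbf bw)^{-\boldsymbol\mu}$. Rescaling rows and columns shows that the model is valid if and only if

$$\mathbf F(w):=w^{\boldsymbol\gamma}\,\mathbf f(w)\succeq0\quad\text{for all }w\in[0,1],\qquad\text{where }\ \mathbf f(w)=\boldsymbol\rho\,(1-\mathbf bw)^{-\boldsymbol\mu}. \tag{2}$$

The case $w=1$ is the necessary condition

$$\boldsymbol\sigma\,\boldsymbol\alpha^{-d}\,\Gamma(\boldsymbol\nu+d/2)/\Gamma(\boldsymbol\nu)\succeq0, \tag{3}$$

which is the matrix inequality in (A). The model has *full rank* if $\det\mathbf F$ does not vanish identically. This is automatic when $\gamma_*>0$, since then $\mathbf F(0)=\mathbf I$.

### 2.2 A High-Frequency Cut-Off

To a full-rank model satisfying (3) we attach two numbers $s$ and $\Lambda$. If $\gamma_*>0$, set

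$$s=\gamma_*^{-1}\log(2pM),\qquad \Lambda=p\log(2pM). \tag{4}$$

If $\gamma_*=0$, use the Leibniz formula and the binomial series to expand

$$\det\mathbf F(w)=\sum_\lambda e_\lambda w^\lambda. \tag{5}$$

The exponents have the form $k+\sum_i\gamma_{i\pi(i)}$, with $k$ a nonnegative integer and $\pi$ a permutation, so a bounded set contains finitely many of them. Let $\eta w^{\lambda_0}$ be the first nonzero term, and choose $g>0$ such that no exponent lies in $(\lambda_0,\lambda_0+g)$. Set

$$L=\log\frac{2(pM)^p}{|\eta|},\qquad s=\frac Lg,\qquad \Lambda=L+\lambda_0s. \tag{6}$$

### 2.3 Gram Certificates and Node Polynomials

Let $\mathbf A$ be a real symmetric $p\times p$ matrix polynomial of degree at most $n$. A *Gram certificate* for $\mathbf A$ on $[t_0,t_1]$ is a positive semidefinite block matrix $\boldsymbol\Psi=[\boldsymbol\Psi_{kl}]_{k,l=0}^n$, of order $p(n+1)$, such that

$$(1+t^2)^n\,\mathbf A\!\left(\frac{t_0+t_1t^2}{1+t^2}\right)=\sum_{k,l=0}^n\boldsymbol\Psi_{kl}\,t^{k+l}. \tag{7}$$

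Equating coefficients makes (7) a finite linear system. A real symmetric matrix polynomial of degree at most $2n$ is positive semidefinite on $\mathbb R$ if and only if it has the form of the right-hand side with $\boldsymbol\Psi\succeq0$ (Djoković, 1976; Choi et al., 1980). Hence a certificate exists if and only if $\mathbf A\succeq0$ on $[t_0,t_1]$.

A *node polynomial* of degree $n\ge1$ is

$$Q(z)=z^{n-2m}\prod_{j=1}^m\frac{(z-\zeta_j)(z-\bar\zeta_j)}{(1-|\zeta_j|)^2},\qquad 0\le2m\le n,\quad \zeta_j\in\mathbb C,\ |\zeta_j|<1.$$

It is nonnegative on $[0,1]$, and $|Q|\ge1$ on the unit circle. For $\phi$ holomorphic in the unit disc and real on $(-1,1)$, let $H_Q[\phi]$ be the polynomial of degree less than $n$ that interpolates $\phi$ at the zeros of $Q$, counted with multiplicity. Its coefficients are real. Finally, put

$$N(\varepsilon,\Lambda)=70\,\Lambda\,\varepsilon^{-3}\log(4/\varepsilon),\qquad 0<\varepsilon<1 .$$

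## 3. Necessary and Sufficient Validity Conditions

The first theorem places no restriction on the scale and smoothness parameters.

**Theorem 1** (general conditions). *Consider a full-rank model satisfying (3). Let $s,\Lambda$ be given by (4) or (6), let $\varepsilon=1/(1+Bs)$, and let*

$$\boldsymbol\Phi(z)=e^{-\boldsymbol\gamma\, t(z)}\big(1-\mathbf b\,e^{-t(z)}\big)^{-\boldsymbol\mu},\qquad t(z)=\frac{z}{B(1-z)} .$$

*For any integer $n\ge N(\varepsilon,\Lambda)$, the model is valid in $\mathbb R^d$ if and only if there is a node polynomial $Q$ of degree $n$ such that*

$$\boldsymbol\rho\,H_Q[\boldsymbol\Phi](z)-\frac{pM}{\varepsilon}\,Q(z)\,\mathbf I \tag{8}$$

*has a Gram certificate on $[0,1-\varepsilon]$. This condition is sufficient for every $n\geq 1$.*

The polynomial $Q$ plays the role of $\boldsymbol\psi$ in (B). Once it is chosen, the constraint is affine in $\boldsymbol\rho$ and $\boldsymbol\Psi$.

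**Remark 1** (deficient rank). The remaining models reduce to Theorem 1. Suppose $\det\mathbf F\equiv0$, and choose a maximal index set $J$ with $\det\mathbf F_{JJ}\not\equiv0$. Except at isolated points of $(0,1]$, the Schur complement of $\mathbf F_{JJ}$ is defined, and its diagonal is zero by maximality. It is therefore positive semidefinite only if it is zero. By continuity, the model is valid if and only if the submodel indexed by $J$ is valid and all minors with rows $J\cup\{i\}$ and columns $J\cup\{j\}$, for $i,j\notin J$, vanish identically. These minors lie in a finite-dimensional space independent of $\boldsymbol\sigma$. So the last requirement is the vanishing of finitely many coefficients in expansions of the type (5).

For rational smoothness parameters, the hyperparameters can be made to enter linearly.

**Theorem 2** (convex conditions). *Let $q$ be a positive integer such that $q\boldsymbol\mu$ and $q\boldsymbol\gamma$ have integer entries. The model is valid in $\mathbb R^d$ if there are a real symmetric matrix polynomial $\mathbf P$ and a real polynomial $E$, of degree at most $n$, such that for all $w\in[0,1]$:*

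1. *$|\rho_{ij}(1-b_{ij}w)^{-\mu_{ij}}-P_{ij}(w)|\le E(w)$ for all $i\le j$;*
2. *$w^{\boldsymbol\gamma}\,\mathbf P(w)-p\,E(w)\,\mathbf I\succeq0$.*

*Conversely, a valid full-rank model satisfies these conditions whenever*

$$n\ge N\!\left(\frac1{4Bq},\ \log\frac{(pM)^p}{\tau}\right),\qquad \tau=\max_{0\le w\le1}\det\mathbf F(w).$$

*Conditions (1) and (2) are equivalent to a finite system of linear equations in $\boldsymbol\rho$, $\mathbf P$, $E$ and positive semidefinite matrices. One of these matrices has order at most $p(qn+q\bar\mu+1)$, and the other $p(p+1)$ have order at most $qn+q\bar\mu+1$.*

The next theorem gives cases in which one degree serves for every $\boldsymbol\sigma$.

**Theorem 3** (uniform degrees).

1. *Suppose $\gamma_*>0$. Then Theorems 1 and 2 characterize the entire validity region with degrees independent of $\boldsymbol\sigma$. These degrees are bounded by polynomials in $(p,B,\bar\mu,1/\gamma_*)$ and $(p,B,\bar\mu,q)$, respectively. With the other quantities bounded, they are $O(p\log^5p)$ and $O(p\log p)$.*
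2. *Suppose that $\boldsymbol\nu$ is rational, that no $\mu_{ii}$ is an integer, and that $\alpha_{ii}\ne\alpha_{jk}$ whenever $(j,k)\neq(i,i)$. Then Theorem 2 characterizes the entire validity region with a degree depending only on $(\boldsymbol\alpha,\boldsymbol\nu,d)$.*

**Example 1.** Take $p=3$, a common scale, and $\nu_{ij}=1/2$ except for $\nu_{23}=\nu_{32}=3/2$. The vector $(2,-1,-1)$ shows that $\boldsymbol\nu$ is not conditionally negative semidefinite, so neither (A) nor (B) applies. Theorem 2 is already exact with $n=0$, $\mathbf P=\boldsymbol\rho$ and $E=0$. Condition (2) is affine in $w$ and reduces to $\boldsymbol\rho\succeq0$ together with $\rho_{12}^2+\rho_{13}^2\le1$.

**Example 2.** Take the exponential model in the plane, which Emery et al. (2021) fit to geochemical data. Here $\mu_{ij}=3/2$, $\boldsymbol\gamma=\mathbf 0$, $q=2$ and $\rho_{ij}=\sigma_{ij}\alpha_{ij}/\sqrt{\sigma_{ii}\alpha_{ii}\sigma_{jj}\alpha_{jj}}$. The conditions are $\mathbf P-pE\,\mathbf I\succeq0$ on $[0,1]$ and

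$$\Big|\rho_{ij}-y^3P_{ij}\Big(\frac{1-y^2}{b_{ij}}\Big)\Big|\le y^3E\Big(\frac{1-y^2}{b_{ij}}\Big),\qquad \sqrt{1-b_{ij}}\le y\le1 .$$

When $b_{ij}=0$, the latter is replaced by $|\rho_{ij}-P_{ij}|\le E$ on $[0,1]$. If the scale parameters are distinct, Theorem 3(2) shows that these conditions are exact from some degree on. Neither $\boldsymbol\alpha^2$ nor $\boldsymbol\alpha^{-2}$ has to be conditionally negative semidefinite.

## 4. Comparison with the Conditions in Emery et al. (2021)

### 4.1 General Statements

Theorem 1 and Remark 1 characterize validity, so they cover every model accepted by an earlier condition. Once their hyperparameters are fixed, the conditions for general $p$ in Table 1 that precede ours all read $\boldsymbol\sigma\mathbf W\succeq0$, where $\mathbf W$ has positive entries and does not depend on $\boldsymbol\sigma$. The second example shows that this form itself causes a loss.

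### 4.2 First Example

Let $d=2$. Put $(\sigma_{ij},\nu_{ij},\alpha_{ij}^2)=(1,\frac12,\frac12)$ for $i=j$, and $(\varrho,\frac32,\frac32)$ otherwise, with $\varrho\ge0$. Emery et al. (2021) report the bounds $\varrho\le0.064$ from the conditions of Apanasovich et al. (2012) and $\varrho\le0.523$ from their own.

By (1), the ratio of an off-diagonal to a diagonal spectral density is proportional to $(\frac12+x)^{3/2}(\frac32+x)^{-5/2}$. It peaks at $x=1$, where it equals $81\varrho/(25\sqrt5)$. Since $\gamma_*=1$, our conditions accept exactly $\varrho\le25\sqrt5/81\approx0.690$ for every $p$. This coincides with the bivariate bound.

### 4.3 Second Example

Let $d$ be arbitrary, $\nu_{ii}=1/2$ and $\nu_{ij}=3/2$ for $i\ne j$. Take $\alpha_{11}^2=1$ and $\alpha_{jj}^2=\alpha_{1j}^2=\lambda^j$ for $j\ge2$, with $\lambda$ large. Take unit variances and $\sigma_{jk}=0$ for $2\le j<k$.

Write $\widetilde K_{1j}^2/(\widetilde K_{11}\widetilde K_{jj})=\sigma_{1j}^2\kappa_j(x)$ and $\bar\kappa_j=\max_x\kappa_j(x)$. The model is valid if and only if $\sum_{j\geq 2}\sigma_{1j}^2\kappa_j(x)\le1$ for all $x\geq 0$. By (1), $\kappa_j$ is proportional to $\varphi(t_j)$, where

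$$\varphi(t)=t^{(d+1)/2}(1+t)^{-(d+5)/2},\qquad t_j=\frac{1+x}{\lambda^j-1}.$$

For large $\lambda$, each $t_j$ passes through the maximizer of $\varphi$. Moreover, $t_j/t_{j+1}\ge\lambda$, and $\varphi$ tends to zero at $0$ and at $\infty$. Hence $\sup_x\sum_j\kappa_j(x)/\bar\kappa_j\to1$ as $\lambda\to\infty$. Our conditions thus accept $\sigma_{1j}=\theta/\sqrt{\bar\kappa_j}$ for $\theta$ up to $1-o(1)$.

Now let $\boldsymbol\sigma\mathbf W\succeq0$ be any sufficient condition of the above form. Testing it with a single nonzero $\sigma_{1j}$ gives $W_{1j}^2\ge\bar\kappa_jW_{11}W_{jj}$. By a Schur complement, the condition then implies $\sum_j\sigma_{1j}^2\bar\kappa_j\le1$, that is, $\theta\le1/\sqrt{p-1}$. No choice of $\boldsymbol\psi$ avoids this loss.

## 5. Conclusions

The validity of the multivariate Matérn model is equivalent to an explicit finite certificate, for all scale and smoothness parameters, dimensions and numbers of components. For rational smoothness, Theorems 2 and 3 allow the collocated correlations to be optimized over the exact region by semidefinite programming.

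The degree bounds are worst-case estimates with large constants, and we have not studied numerical performance. The search for $Q$ in Theorem 1 is not convex. When $\gamma_*=0$, our bounds involve the leading term of (5) or the number $\tau$, and we do not prove a polynomial bound that is uniform in $\boldsymbol\sigma$.

## Appendix A. Technical Lemmas with their Proofs

Put $\delta=1/(2B)$. We use repeatedly that a $p\times p$ matrix whose entries have modulus at most $C$ has norm at most $pC$.

**Lemma 1.** *Under (3), $\mathbf f$ is holomorphic near the disc $|w|\le e^\delta$, and $e^{\delta\gamma_{ij}}|f_{ij}(w)|\le M$ on that disc.*

*Proof.* We have $0\le b_{ij}\le1-1/B\le e^{-2\delta}$. Since $\mathbf F(1)\succeq0$,

$$|\rho_{ij}|\le|F_{ij}(1)|\le\max_kF_{kk}(1)\le B^{\bar\mu}.$$

On the disc, $\operatorname{Re}(1-b_{ij}w)\ge1-e^{-\delta}\ge1/(4B)$. Finally, $e^{\delta\gamma_{ij}}\le e^{\bar\mu/2}$ and $4e^{1/2}<7$. ∎

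**Lemma 2.** *For a full-rank model satisfying (3), one has $s>0$, $\Lambda\ge1$, and*

$$\det\mathbf F(w)\ne0\ \text{ for }0<w\le e^{-s},\qquad |\det\mathbf F(e^{-s})|\ge(pM)^pe^{-\Lambda}.$$

*Proof.* Suppose $\gamma_*>0$ and $w\le e^{-s}$. The diagonal entries of $\mathbf F(w)$ are at least $1$, and the others have modulus at most $Mw^{\gamma_*}\le1/(2p)$. Thus $\mathbf F(w)\succeq\mathbf I/2$, and $2^{-p}=(pM)^pe^{-\Lambda}$.

Suppose $\gamma_*=0$. The binomial series of $(1-b_{ij}w)^{-\mu_{ij}}$ has nonnegative coefficients, so

$$\sum_\lambda|e_\lambda|\le\sum_\pi\prod_i|F_{i\pi(i)}(1)|\le p!\,M^p\le\tfrac12(pM)^p .$$

In particular, $L\ge\log4>1$. For $0<w\le e^{-s}$,

$$|\det\mathbf F(w)-\eta w^{\lambda_0}|\le(pM)^pw^{\lambda_0+g}\le\tfrac12|\eta|\,w^{\lambda_0}.$$

Hence $|\det\mathbf F(w)|\ge\frac12|\eta|w^{\lambda_0}=(pM)^pe^{-L}w^{\lambda_0}$, which gives both assertions. ∎

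**Lemma 3.** *Let $\phi$ be holomorphic in the unit disc and real on $(-1,1)$, with $|\phi|\le M$. For every node polynomial $Q$,*

$$|\phi(z)-H_Q[\phi](z)|\le\frac{M\,Q(z)}{1-z},\qquad0\le z<1 .$$

*Proof.* For $r<1$ larger than $z$ and than the moduli of the zeros of $Q$, Hermite's formula gives

$$\phi(z)-H_Q[\phi](z)=\frac{Q(z)}{2\pi i}\oint_{|\zeta|=r}\frac{\phi(\zeta)\,d\zeta}{Q(\zeta)(\zeta-z)} .$$

Bound the integral, let $r\uparrow1$, and use $|Q|\ge1$ on the unit circle. ∎

The first two steps of the next proof follow the classical minimum modulus argument (see Levin, 1996).

**Lemma 4.** *Let $0<\varepsilon<1$ and $\Lambda\ge1$. Let $\Delta$ be holomorphic in the unit disc, with $|\Delta|\le1$ and $|\Delta(z_0)|\ge e^{-\Lambda}$ for some $z_0\in[0,1-\varepsilon]$. For all integers $q\ge1$ and $n\ge N(\varepsilon,\Lambda)$, there is a node polynomial $Q$ of degree $n$ such that*

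$$Q(z^q)\le\tfrac\varepsilon2\,|\Delta(z)|,\qquad0\le z\le1-\varepsilon .$$

*Proof.* Put $r=1-\varepsilon$ and $r_1=1-\varepsilon/2$. Let $\xi_1,\dots,\xi_m$ be the zeros of $\Delta$ in $|z|\le r_1$, listed with multiplicity. Define

$$\beta_j(z)=\frac{z-\xi_j}{1-\bar\xi_jz},\qquad\mathcal B=\prod_{j=1}^m\beta_j,\qquad U=\Delta/\mathcal B .$$

By the maximum principle, $|U|\le1$ in the unit disc. Hence $|\mathcal B(z_0)|$ and $|U(z_0)|$ are both at least $e^{-\Lambda}$.

*Number of zeros.* For each $j$,

$$1-|\beta_j(z_0)|^2=\frac{(1-|\xi_j|^2)(1-z_0^2)}{|1-\bar\xi_jz_0|^2}\ge\frac{\varepsilon^2}8 .$$

Thus $e^{-\Lambda}\le|\mathcal B(z_0)|\le e^{-m\varepsilon^2/16}$, and $m\le16\Lambda/\varepsilon^2$.

*Lower bound.* The function $-\log|U|$ is nonnegative and harmonic in $|z|<r_1$. In that disc, two points of $[0,r]$ are at pseudo-hyperbolic distance at most $r/r_1$. For $z\in[0,r]$, Harnack's inequality therefore gives

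$$-\log|U(z)|\le\frac{r_1+r}{r_1-r}\,\Lambda\le\frac{4\Lambda}\varepsilon .$$

So $|\mathcal B(z)|\le e^{4\Lambda/\varepsilon}|\Delta(z)|$ on $[0,r]$.

*Choice of nodes.* Since $n\ge2m$, we may take $\zeta_j=\xi_j^q$. Then $1-|\zeta_j|\ge\varepsilon/2$. The Schwarz–Pick lemma, applied to $z\mapsto z^q$, gives

$$|z^q-\zeta_j|\le2\left|\frac{z^q-\zeta_j}{1-\bar\zeta_jz^q}\right|\le2|\beta_j(z)| .$$

Write $\ell=\log(4/\varepsilon)>1$. For $z\in[0,r]$, using $|\mathcal B|^2\le|\mathcal B|$,

$$Q(z^q)\le r^{\,n-2m}(4/\varepsilon)^{2m}|\mathcal B(z)|^2\le\exp\big\{-\varepsilon n+2m(\varepsilon+\ell)+4\Lambda/\varepsilon\big\}\,|\Delta(z)| .$$

Now

$$2m(\varepsilon+\ell)+4\Lambda/\varepsilon+\ell\le(64+4+1)\,\Lambda\ell/\varepsilon^2\le\varepsilon n ,$$

so the exponential is at most $e^{-\ell}=\varepsilon/4$. ∎

## Appendix B. Proofs

**Proof of Theorem 1.** Put $\mathbf G=\boldsymbol\rho\,\boldsymbol\Phi$. For $|z|<1$, we have $\operatorname{Re}\{z/(1-z)\}>-1/2$, so $\operatorname{Re}t(z)>-\delta$. By Lemma 1, the entries of $\mathbf G$ are holomorphic and bounded by $M$ in the unit disc.

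As $z$ runs over $[0,1-\varepsilon]$, $t(z)$ runs over $[0,s]$, and $\mathbf G(z)=\mathbf F(e^{-t(z)})$. For any node polynomial $Q$, Lemma 3 gives

$$\big\|\mathbf G(z)-\boldsymbol\rho\,H_Q[\boldsymbol\Phi](z)\big\|\le\frac{pM}\varepsilon\,Q(z),\qquad0\le z\le1-\varepsilon. \tag{9}$$

*Sufficiency.* If (8) has a Gram certificate, then (9) shows that $\mathbf F\succeq0$ on $[e^{-s},1]$. By Lemma 2, $\mathbf F$ is nonsingular on $(0,e^{-s}]$. It is therefore positive definite at $e^{-s}$ and, by continuity of the eigenvalues, on all of $(0,e^{-s}]$. Letting $w\to0$ completes (2).

*Necessity.* Suppose the model is valid, and put $\Delta=\det\mathbf G/(pM)^p$. Then $|\Delta|\le1$ in the unit disc, and $|\Delta(1-\varepsilon)|\ge e^{-\Lambda}$ by Lemma 2. Take $Q$ from Lemma 4 with $q=1$. On $[0,1-\varepsilon]$, the eigenvalues of $\mathbf G$ lie in $[0,pM]$, so the smallest one satisfies

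$$\lambda_{\min}(\mathbf G)\ge\frac{\det\mathbf G}{(pM)^{p-1}}=pM\Delta\ge\frac{2pM}\varepsilon\,Q .$$

By (9), the matrix (8) is bounded below by $\mathbf G-(2pM/\varepsilon)Q\,\mathbf I\succeq0$ on this interval. Hence it has a Gram certificate. ∎

**Proof of Theorem 2.** Since $w^{\gamma_{ij}}\le1$ on $[0,1]$, Condition (1) implies

$$\|\mathbf F(w)-w^{\boldsymbol\gamma}\mathbf P(w)\|\le pE(w). \tag{10}$$

Together with Condition (2), this shows that $\mathbf F\succeq0$, which proves sufficiency.

Conversely, let the model be valid and of full rank. Then (3) holds. Put $r=e^{-\delta/q}$ and $\varepsilon=1-r\ge1/(4Bq)$, and define

$$\mathbf G(z)=(z/r)^{q\boldsymbol\gamma}\,\mathbf f\big((z/r)^q\big),\qquad\Delta=\det\mathbf G/(pM)^p .$$

The matrix $q\boldsymbol\gamma$ has nonnegative integer entries. By Lemma 1, the entries of $\mathbf G$ are thus holomorphic and bounded by $M$ in the unit disc, and $|\Delta|\le1$. For $z\in[0,r]$, we have $\mathbf G(z)=\mathbf F(w)$, where $w=(z/r)^q$ covers $[0,1]$.

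The maximum of $\Delta$ on $[0,r]$ is $e^{-\Lambda}$, with $\Lambda=\log\{(pM)^p/\tau\}$. Hadamard's inequality gives $\tau\le M^p$, so $\Lambda\ge p\log p>1$. As $N$ decreases in its first argument, Lemma 4 provides a node polynomial $Q$ of degree $n$ with $Q(z^q)\le\varepsilon\Delta(z)/2$ on $[0,r]$.

Let $\boldsymbol\phi(y)=\mathbf f(e^\delta y)$, whose entries are bounded by $M$ in the unit disc, and set

$$\mathbf P(w)=H_Q[\boldsymbol\phi](e^{-\delta}w),\qquad E(w)=\frac M\varepsilon\,Q(e^{-\delta}w).$$

Since $e^{-\delta}w=z^q\le1-\varepsilon$, Lemma 3 gives Condition (1). As in the previous proof,

$$\lambda_{\min}(\mathbf F(w))\ge pM\Delta(z)\ge2pE(w),$$

and (10) then gives Condition (2).

It remains to write the conditions in finite form. Condition (2) is a matrix polynomial inequality in $u=w^{1/q}\in[0,1]$, of degree at most $q(n+\bar\mu)$. In Condition (1) with $b_{ij}>0$, substitute $w=(1-y^q)/b_{ij}$ and multiply by $y^{q\mu_{ij}}$. This yields two scalar polynomial inequalities of degree at most $q(n+\bar\mu)$ on $[(1-b_{ij})^{1/q},1]$. If $b_{ij}=0$, the two inequalities are already polynomial in $w$. All coefficients are linear in $(\boldsymbol\rho,\mathbf P,E)$, and applying (7) to each inequality gives the stated system. ∎

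**Proof of Theorem 3.** (1) Here $\mathbf F(0)=\mathbf I$, so every model has full rank and $\tau\ge1$. The quantities in (4) do not depend on $\boldsymbol\sigma$, and $\log M=\bar\mu\log(7B^2)$. Inserting them into $N$ gives the polynomial bounds. When $B$, $\bar\mu$ and $1/\gamma_*$ are bounded, $\Lambda=O(p\log p)$ and $1/\varepsilon=O(\log p)$ in Theorem 1. When $B$, $\bar\mu$ and $q$ are bounded, the first argument of $N$ in Theorem 2 is bounded away from zero and the second is $O(p\log p)$.

(2) We first show that every model has full rank. Let $D_k(x)$ be the leading principal minor of order $k$ of (1). Continue it analytically along a loop in the $x$-plane that winds once around $-\alpha_{kk}^2$ and around no other point $-\alpha_{ij}^2$. Only the entry $(k,k)$ changes, so $D_k$ changes by

$$(e^{-2\pi i\mu_{kk}}-1)\,\widetilde K_{kk}\,D_{k-1}.$$

The first two factors are nonzero, so $D_k\equiv0$ implies $D_{k-1}\equiv0$. As $D_1\not\equiv0$, we obtain $D_p\not\equiv0$.

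The matrices $\boldsymbol\rho$ with unit diagonal that satisfy (2) form a closed set, which is bounded by the proof of Lemma 1. On this compact set, $\tau$ is continuous and positive, hence bounded away from zero. The degree bound in Theorem 2 is therefore uniform in $\boldsymbol\sigma$. ∎
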